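# The Exact Price of an Unknown Analysis Time in Adaptive Experiments with Surrogates and Delayed Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are immediate, the Neyman allocation is optimal at every analysis time. With delayed outcomes and surrogates this fails, and existing efficient covariate-adjusted response-adaptive randomization (CARA) designs are tuned to one final stage. We determine how well a single design can serve all analysis times. For two-arm trials with unknown, arm- and covariate-dependent, possibly unbounded delays, we construct a design whose precision at stage $\lceil\varphi T\rceil$ is at least that of the oracle design for stage $T$, simultaneously for all $T$. Here $\varphi=(1+\sqrt5)/2$. No adaptive design and estimator achieves a smaller factor, even with the delay distributions and variances known. We also find the exact trade-off with long-run efficiency: a design that needs at most $\gamma\in[1,\varphi]$ times the oracle duration in the long run must need $1+1/\gamma$ times it in the worst case, and every point of this curve is attained. In particular, designs that are always efficient in the long run are no better than complete randomization in the worst case. For a prespecified precision and $K$ arms, the exact factor is $2-1/K$. For all precisions at once, a factor below $3.39$ suffices for every $K$.

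## 1 Introduction

### 1.1 Motivation

Surrogate outcomes and adaptive allocation are both meant to shorten the wait for a reliable answer. Shi, Wei and Wang [14] combine them. They derive the semiparametric efficiency bound for the average treatment effect (ATE) when surrogates are immediate and primary outcomes are delayed. They then propose a CARA design that targets the minimum of this bound. The design takes two inputs: the final stage $T$ and an upper bound on the finite delays.

Often neither input is available. Trials have interim analyses, may be monitored on the information scale [11], and may be extended. The tail of the delay distribution cannot be seen until the trial has run long enough.

Without delay, an unknown analysis time is harmless, because the optimal allocation does not depend on it. With delay, the arm that limits precision today may be well measured once its pending outcomes arrive. The optimal designs for two nearby analysis times can then favor opposite arms. This leads to the question we study:

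*How much longer must one design run to match the precision of an oracle that knows both the data-generating law and the analysis time?*

We answer it exactly for two arms. The table gives the smallest possible worst-case ratio of duration to oracle duration. For comparison, complete randomization has ratio $2$.

| | Law known | Law unknown |
|---|---|---|
| One prespecified precision | $1$ | $3/2$ |
| All precisions simultaneously | $\varphi\approx1.618$ | $\varphi\approx1.618$ |

The paper makes two contributions.

1. **Methodology.** We construct lower barriers on the cumulative size of each arm. They use only accrued data and require no horizon, delay bound or extrapolation of delay tails. Any allocation rule that respects the barriers inherits their guarantee (Theorem 1). The guarantee rests on three structural properties of a variance bound, so it is not specific to the ATE.

2. **Theory.** We prove asymptotic normality and the duration guarantee for the resulting design (Theorem 2). We prove matching lower bounds over all adaptive designs and estimators (Theorem 3). Together these give the constant $\varphi$ and the full trade-off between long-run and worst-case performance. Theorem 4 treats prespecified precision and many arms.

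### 1.2 Related literature

**CARA designs with delayed outcomes.** Classical results show that moderate delays do not change the limiting behavior of response-adaptive designs [3, 7]. The closest works are [14] and Ma, Wang and Wei [10], who derive delay-adjusted efficiency bounds for a fixed horizon. The authors of [10] extrapolate the unseen delay tail and observe that their oracle is generally unattainable. Neither paper compares one design with the oracles for all horizons. Wang et al. [15] optimize allocation for censored survival outcomes.

**Efficient allocation and surrogates.** Without delay, the optimized efficiency bound can be approached using a pilot [6] and cannot be improved by further adaptation [2]. Zhao [16] studies that problem through competitive ratios of variances. Efficiency gains from surrogates are studied in [9], and their use in adaptive trials in [1]. We take the model and the variance formula from [14].

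**Online optimization.** Granting an online method extra resources relative to an oracle is known as resource augmentation [8]. Combining fixed-horizon methods into one interruptible method goes back to Russell and Zilberstein [13], whose doubling schedule loses a factor of $4$. Theorem 4(b) is a fractional version of their idea. The trade-off we study resembles the one between consistency and robustness in [12]. Constants involving $\varphi$ and $2-1/K$ arise in different problems, namely incremental maximization [4] and list scheduling [5]. To our knowledge, the barrier construction and the exact constants for delayed experiments are new.

## 2 Problem setup

The experiment proceeds in stages $t=1,2,\dots$, each enrolling $n$ subjects. A subject has a covariate $X$, potential surrogates $S(a)$ and potential outcomes $Y(a)$, for $a\in\{0,1\}$. These are i.i.d. across subjects. The variables $X$ and $S(a)$ take finitely many values, and $\mathbb E Y(a)^4<\infty$. The parameter of interest is $\tau=\mathbb E[Y(1)-Y(0)]$.

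The assignment $A$ may depend on $X$, on everything observed so far, and on independent randomization. The surrogate is observed immediately. The outcome of a subject enrolled in stage $s$ is available at the end of stage $t$ if and only if its delay $D\in\{0,1,\dots,\infty\}$ satisfies $D\le t-s$. Given $(X,A)$, the delay is independent of the potential surrogates and outcomes and of the past. We write
$$\rho_a(d\mid x)=\mathbb P(D\le d\mid A=a,X=x).$$
No restriction is placed on $\rho_a$. We let $P$ denote the law of all these variables.

Let $\tau(a,x,s)=\mathbb E[Y(a)\mid X=x,S(a)=s]$ and $\tau(a,x)=\mathbb E[Y(a)\mid X=x]$. Define
$$\bar\sigma_a^2(x)=\operatorname{Var}\{\tau(a,X,S(a))\mid X=x\},\qquad \sigma_a^2(x)=\mathbb E\big[\{Y(a)-\tau(a,X,S(a))\}^2\mid X=x\big].$$
We assume $\sigma_a^2(x)>0$.

Suppose stage $s$ assigns arm $a$ with probability $e_{s,a}(x)$. The efficiency bound of [14, Theorem 3] at stage $t$, on the $\sqrt n$ scale, is
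$$V_t(e)=\frac{\operatorname{Var}\{\tau(1,X)-\tau(0,X)\}}{t}+\mathbb E\sum_{a}\left[\frac{\bar\sigma_a^2(X)}{\sum_{s\le t}e_{s,a}(X)}+\frac{\sigma_a^2(X)}{\sum_{s\le t}e_{s,a}(X)\rho_a(t-s\mid X)}\right].\tag{1}$$
It is infinite if a denominator vanishes. The *oracle variance* is $V_T^*=\min_e V_T(e)$. Probabilities range over $[0,1]$, and Remark 1 treats overlap constraints. As in [14], statistical limits are taken as $n\to\infty$ at fixed stages.

## 3 Design objective

Variance at a fixed stage does not separate designs in the worst case. If all outcomes take $T-1$ stages to arrive, only the first cohort has outcomes at stage $T$, and that cohort is allocated blindly. We therefore compare the times needed to reach a given precision.

A *procedure* consists, for each $n$, of an assignment rule and estimators $\hat\tau_1,\hat\tau_2,\dots$. The estimator $\hat\tau_t$ uses the data available at the end of stage $t$. Let $P_{n,h}$ be the law obtained from $P$ by adding $h_a/\sqrt n$ to $Y(a)$. The procedure *attains variance $v$ at stage $t$* under $P$ if, for all $h$ and all $r>0$,
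$$\liminf_{n\to\infty}P_{n,h}\big(\sqrt n\,|\hat\tau_t-\tau(P_{n,h})|\le r\big)\ \ge\ 2\Phi(r/\sqrt v)-1.\tag{2}$$
The shifts exclude estimators that merely guess the value of $\tau$.

Let $t_P(T)$ be the first stage at which the procedure attains $V_T^*$ under $P$. Its *worst-case ratio* and *long-run ratio* are
$$R=\limsup_{T\to\infty}\ \sup_P\frac{t_P(T)}{T},\qquad R_\infty=\sup_P\ \limsup_{T\to\infty}\frac{t_P(T)}{T}.$$
The long-run ratio is the classical criterion, in which the law is fixed and the delays eventually become negligible. The worst-case ratio also covers delays comparable to the length of the trial. Clearly $R\ge R_\infty$. Our objective is to find the best attainable pairs $(R_\infty,R)$.

## 4 Proposed CARA design strategy

The design runs separately in each stratum $x$, which we suppress in the notation. A *path* is a pair $N=(N_0,N_1)$ of nonnegative nondecreasing functions with $N_0(s)+N_1(s)=s$. We set $N_a(s)=0$ for $s<0$. A path encodes the allocation $e_{t,a}=N_a(t)-N_a(t-1)$.

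Fix a tuning parameter $p\in[1/\varphi,1]$, the largest cumulative share that either arm may receive. Put
$$c=1+p,\qquad f=1-p,\qquad g=p/c.$$
The condition $p\ge1/\varphi$ is equivalent to each of
$$f\le p^2,\qquad 1-p^2\le p,\qquad 1/c\le p.\tag{3}$$

**Proposals.** The bound $V_T$ involves $\rho_a(d)$ only for $d\le T-1$. At the end of stage $T$ we can therefore estimate the design that *would have been* optimal for horizon $T$. Call its path $O^T$, defined on $[0,T]$ by linear interpolation, the $T$-th *proposal*.

**Barriers.** We say that $O^T$ *favors* arm $a$ if
$$O_a^T(r)>g\,(r+pT)\quad\text{for some } r\in[0,T].$$
Let $\theta(T,a)$ be the first integer $\theta>T$ such that $O^\theta$ favors arm $1-a$, or $\infty$ if there is none. For $s\ge0$ define
$$B_a^T(s)=\begin{cases}\min\{s-pT,\ O_a^T(T),\ p\,\theta(T,a)\},&\text{if }O^T\text{ favors }a,\\ \min\{s-pT,\ O_a^T(T),\ gs\},&\text{otherwise,}\end{cases}$$
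and
$$B_a(s)=\max\Big\{fs,\ \sup_{T\ge1}B_a^T(s)\Big\}.\tag{4}$$

The term $fs$ keeps a reserve in each arm. The term $B_a^T$ asks the trial to keep up with proposal $T$ at a lag of $pT$ stages. That request is capped when a later proposal favors the other arm. Although (4) appears to involve future proposals, Theorem 1 shows that $B_a(t)$ is known before stage $t$.

---

**Algorithm 1** Horizon-free CARA design

*Stage 1 (Initialization):*

1. Assign each arm with probability $1/2$. Designate the first $\lceil\sqrt n\rceil$ subjects as the pilot.

*Stages $t\ge2$ (Tracking within the barriers):*

2. Estimate the parameters of $V_{t-1}$ from the pilot data now available. Let $O^{t-1}$ minimize the estimated bound.
3. Compute $B_0(t)$ and $B_1(t)$ from $O^1,\dots,O^{t-1}$.
4. Let $N_1(t)$ be the point closest to $t\,O_1^{t-1}(t-1)/(t-1)$ in
$$[B_1(t),\ t-B_0(t)]\ \cap\ [N_1(t-1),\ N_1(t-1)+1].\tag{5}$$
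5. Assign arm 1 with probability $\hat e_{t,1}=N_1(t)-N_1(t-1)$.

*After any stage $t$ (Inference):*

6. Report $\hat\tau_t$ and $\hat V_t$ as defined below.

---

**Estimation of the design.** Line 2 uses sample frequencies, cell means and cell variances. It is a convex program, and we take its minimizer of smallest norm. If an estimate is undefined or the estimated bound is identically infinite, we use the balanced path. Restricting this step to the pilot gives valid inference even when the oracle allocation is not unique and $\hat e$ does not converge.

**Estimation of the effect.** From the non-pilot subjects, compute
$$\hat\tau_t=\sum_x\hat{\mathbb P}(x)\sum_a(2a-1)\sum_s\hat{\mathbb P}(s\mid a,x)\,\bar Y(a,x,s).$$
The frequencies use everyone enrolled by stage $t$. The mean $\bar Y(a,x,s)$ uses the outcomes that have arrived in that cell. The variance estimate $\hat V_t$ is (1) evaluated at $\hat e$ and the corresponding sample estimates.

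## 5 Theoretical investigation

The first result is deterministic. The *profile* of a path $N$ at stage $t$ is the array $Z_a(u)=N_a(t-u)$, $u=0,1,\dots$. It records the mass of subjects on arm $a$ with at least $u$ stages of follow-up. A stratum's contribution to (1) is
$$F(Z)=\sum_a\left[\frac{\bar\sigma_a^2}{Z_a(0)}+\frac{\sigma_a^2}{\sum_{u\ge0}\mathbb P(D=u\mid A=a)\,Z_a(u)}\right].\tag{6}$$

We call a $[0,\infty]$-valued function $F$ a *variance criterion* if it is nonincreasing, is convex, and satisfies $F(\lambda Z)=F(Z)/\lambda$ for $\lambda>0$. The function (6) has these properties. Let $F_T^*$ be the infimum of $F$ over profiles at stage $T$, and let $Z^T$ be the profile of $O^T$ at stage $T$.

**Theorem 1 (Simultaneous domination).** *Let $p\in[1/\varphi,1]$, and let $O^1,O^2,\dots$ be arbitrary paths.*

*(a) The value $B_a(t)$ depends only on $O^1,\dots,O^{t-1}$. If $N_a(t-1)\ge B_a(t-1)$ for both arms, the set (5) is nonempty.*

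*(b) Suppose $N_a(t)\ge B_a(t)$ for both arms and all integers $t\ge0$. For every $T$ there are $w\in[0,1]$ and an integer $\theta\in[T,T/p]$ such that the profile $Z$ of $N$ at any stage $t\ge(1+p)T$ satisfies*
$$Z\ \ge\ (1-w)\,Z^T+w\,\frac T\theta\,Z^\theta.\tag{7}$$

*(c) If, in addition, $F$ is a variance criterion and $F(Z^T)=F_T^*$ for every $T$, then the profile in (b) satisfies $F(Z)\le F_T^*$.*

One path cannot keep up with all proposals, since successive proposals may use opposite arms. Part (b) shows that when two proposals conflict, a mixture of them fits under the barriers. Part (c) shows that this mixture is at least as precise as the earlier proposal.

Theorem 1 extends beyond the model of Section 2. Suppose a subject on arm $a$ followed for $u$ stages carries Fisher information $I_a(u)$, increasing in $u$, with $I_a(-1)=0$. The total information $\sum_{a,u}\{I_a(u)-I_a(u-1)\}Z_a(u)$ is linear and increasing in $Z$. The resulting Cramér–Rao bound is a variance criterion, and so is its supremum over submodels. At the level of efficiency bounds, part (c) therefore also covers longitudinal surrogates, survival endpoints and outcome-dependent delays.

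To describe the long run, let $\rho_a^\infty(x)=\mathbb P(D<\infty\mid A=a,X=x)$. When these probabilities are positive, define
$$\omega_a^2(x)=\bar\sigma_a^2(x)+\frac{\sigma_a^2(x)}{\rho_a^\infty(x)},\qquad \pi^*(x)=\frac{\omega_1(x)}{\omega_0(x)+\omega_1(x)}.$$
Thus $\pi^*$ is the limiting Neyman share. If some $\rho_a^\infty(x)$ is zero, every $V_T^*$ is infinite and there is nothing to attain.

**Theorem 2 (Precision and asymptotic normality).** *Run Algorithm 1 with $p\in[1/\varphi,1]$ under any law $P$.*

*(a) For every $T$ with $V_T^*<\infty$ and every stage $t\ge(1+p)T$,*
$$V_t(\hat e)\le V_T^*+o_P(1),\qquad \sqrt{n/\hat V_t}\,(\hat\tau_t-\tau)\rightsquigarrow\mathcal N(0,1).$$
*Moreover, $t_P(T)\le\lceil(1+p)T\rceil$.*

*(b) We have $\limsup_T t_P(T)/T\le1/p$. If $\pi^*(x)\in[1-p,p]$ for all $x$, this limit superior is at most $1$.*

**Theorem 3 (Lower bounds).**

*(a) For every $\eta>0$ and $T_0$ there is a single law $P$ under which every procedure has $t_P(T)\ge(\varphi-\eta)T$ for some $T\ge T_0$.*

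*(b) Every procedure satisfies $R_\infty\ge1$ and $R\ge1+1/R_\infty$.*

*(c) The smallest value of $R$ under complete randomization is $2$.*

In part (a) the law is chosen before the procedure. The bound therefore applies to designs tailored to the true variances and delay distributions.

**Corollary 1 (Exact price and exact trade-off).** *The minimum of $R$ over all procedures is $\varphi$. For each $\gamma\in[1,\varphi]$, the minimum of $R$ subject to $R_\infty\le\gamma$ is $1+1/\gamma$, and Algorithm 1 with $p=1/\gamma$ attains it.*

Two consequences stand out. First, once all analysis times matter, having to learn the law adds nothing to the worst-case price. Second, any procedure that is efficient in the long run under every law has $R\ge2$, so it offers no worst-case gain over complete randomization.

**Remark 1 (Overlap).** Suppose that, as in [14], both the design and the oracle must use probabilities in $[\delta,1-\delta]$. Write $e=\delta+(1-2\delta)e'$. As a function of the profile $Z'$ of $e'$, the criterion is $F$ evaluated at $Z_a=\delta(Z_0'+Z_1')+(1-2\delta)Z_a'$. This is again a variance criterion. Running Algorithm 1 on $e'$ gives Theorem 2(a) relative to the constrained oracle.

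Finally, consider $K\ge2$ arms and a contrast $\tau=\sum_a\lambda_a\mathbb EY(a)$ with all $\lambda_a\ne0$. The bound (1) and the estimator extend by using $\lambda_a$ in place of $2a-1$, so the terms of arm $a$ in (1) acquire the factor $\lambda_a^2$.

**Theorem 4 (Prespecified precision and many arms).**

*(a) Given a target $v$, there is a procedure that attains $v$ by stage $\lceil(2-1/K)T\rceil$ whenever $V_T^*\le v$. The factor $2-1/K$ cannot be reduced, even for arbitrarily large $T$.*

*(b) There is a procedure with $t_P(T)\le2\lceil(1+\ln2)T\rceil$ for all $P$ and $T$. Hence $R<3.39$ for every $K$.*

## 6 Case study: late-arriving outcomes in one arm

The following law underlies Theorem 3. There are no covariates or surrogates. Control outcomes are immediate and have variance $1/\varepsilon$. Treated outcomes have variance $1$. They are immediate with probability $\varepsilon^2$ and otherwise arrive after $100$ stages.

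For small $\varepsilon$, the oracle for $T\le100$ treats almost everyone. The oracle for $T=101$ assigns almost everyone to control, because the first treated cohort has by then reported in full. As $\varepsilon\to0$, matching $V_{50}^*$ by stage $100$ amounts to $N_1(t)\ge50$, and matching $V_{101}^*$ amounts to $N_0(t)\ge101$. The table gives the first such stages, computed from (1) in this limit.

| Design | Matches $V_{50}^*$ | Matches $V_{101}^*$ |
|---|---|---|
| Complete randomization | 100 | 202 |
| Tracking the latest oracle share, no barriers | 51 | 202 |
| Algorithm 1, $p=0.8$ | 63 | 182 |
| Algorithm 1, $p=1/\varphi$ | 81 | 164 |

Unconstrained tracking does well at the early horizon but has almost no control subjects when the late outcomes arrive. Lowering $p$ trades one loss against the other.

Surrogates can create the same conflict when the delays do not depend on the arm. Give both arms the slow delay distribution, and let the control arm have a nearly perfect surrogate. Then (1) approaches the variance function of this example.

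## 7 Discussion

Delayed outcomes make the optimal allocation depend on the analysis time. For two arms, the unavoidable cost of serving all analysis times is a factor $\varphi$ in duration, and a simple barrier rule attains it without knowing the law.

The results have limits. The constants are worst-case values, approached under strongly unequal arms. The analysis assumes constant accrual and a stable population, as does the design in [14]. With overlap $\delta>0$ we prove the upper bound but do not identify the best constant for each $\delta$. For $K>2$ and all horizons, Theorem 4 places the best constant between $2-1/K$ and $2+2\ln2$, and its exact value remains open.

## References

[1] A. Anderer, H. Bastani, and J. Silberholz. Adaptive clinical trial designs with surrogates: When should we bother? *Management Science*, 68(3):1982–2002, 2022.

[2] T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

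[3] Z. D. Bai, F. Hu, and W. F. Rosenberger. Asymptotic properties of adaptive designs for clinical trials with delayed response. *Annals of Statistics*, 30(1):122–139, 2002.

[4] A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 191:953–979, 2022.

[5] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

[6] J. Hahn, K. Hirano, and D. Karlan. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29(1):96–108, 2011.

[7] F. Hu, L.-X. Zhang, S. H. Cheung, and W. S. Chan. Doubly adaptive biased coin designs with delayed responses. *Canadian Journal of Statistics*, 36(4):541–559, 2008.

[8] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 47(4):617–643, 2000.

[9] N. Kallus and X. Mao. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408, 2020.

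[10] X. Ma, J. Wang, and W. Wei. Covariate-adjusted response-adaptive design with delayed outcomes. arXiv:2502.01062, 2025.

[11] C. R. Mehta and A. A. Tsiatis. Flexible sample size considerations using information-based interim monitoring. *Drug Information Journal*, 35(4):1095–1112, 2001.

[12] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *Advances in Neural Information Processing Systems*, 2018.

[13] S. J. Russell and S. Zilberstein. Composing real-time systems. In *International Joint Conference on Artificial Intelligence*, 1991.

[14] L. Shi, W. Wei, and J. Wang. Using surrogates in covariate-adjusted response-adaptive randomized experiments with delayed outcomes. In *Advances in Neural Information Processing Systems*, 2024.

[15] Y. Wang, D. Frauen, J. Schweisthal, M. Schröder, E. Javurek, and S. Feuerriegel. Adaptive experimentation for censored survival outcomes. arXiv:2605.18459, 2026.

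[16] J. Zhao. Adaptive Neyman allocation. arXiv:2309.08808, 2023.

# Technical Appendix

## A Additional results and theoretical proofs

### A.1 Two lemmas

**Lemma 1 (Scaling).** *For any variance criterion and integers $\theta\ge T$, we have $\theta F_\theta^*\le TF_T^*$.*

*Proof.* Let $N$ be a path on $[0,T]$ and put $\lambda=\theta/T$. Then $N'(s)=\lambda N(s/\lambda)$ is a path on $[0,\theta]$, and
$$N_a'(\theta-u)=\lambda N_a(T-u/\lambda)\ge\lambda N_a(T-u).$$
Apply monotonicity and homogeneity, and take the infimum over $N$. ∎

**Lemma 2 (Information inequality).** *Let $P$ have no covariates or surrogates, and let $Y(a)\sim\mathcal N(0,\sigma_a^2)$. Suppose all contrast coefficients are $\pm1$. Let $M_a(t)$ be the number of arm-$a$ outcomes observed by stage $t$. For $H>0$, let $\bar{\mathbb E}$ denote expectation under $P_{n,h}$ with $h\sim\mathcal N(0,HI)$. If a procedure attains $v$ at stage $t$, then for every arm $a$,*
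$$\frac1v\le\frac1H+\liminf_{n\to\infty}\frac{\bar{\mathbb E}M_a(t)}{n\sigma_a^2}.$$

*Proof.* Assignments depend only on observed data, and delays are independent of outcomes. The likelihood of $h$ is therefore proportional to the product of the normal densities of the observed outcomes. Under the posterior, the coordinates $h_a$ are independent normals with precisions $\kappa_a=1/H+M_a(t)/(n\sigma_a^2)$.

Thus $\sqrt n\,\tau=\sum_a\pm h_a$ has a normal posterior with variance at least $1/\kappa_a$. An interval of length $2r$ has posterior probability at most $2r\sqrt{\kappa_a/(2\pi)}$. By (2), Fatou's lemma and Jensen's inequality,
$$2\Phi(r/\sqrt v)-1\le\frac{2r}{\sqrt{2\pi}}\liminf_n\sqrt{\bar{\mathbb E}\kappa_a}.$$
Divide by $r$ and let $r\to0$. ∎

### A.2 Proof of Theorem 1

**Step 1. The barriers use only past proposals.** Since $s=(s-pT)+pT$ and $O_a^T(T)\le T$, (3) gives
$$\min\{s-pT,\ O_a^T(T)\}\le s/c\le ps.\tag{8}$$
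If $T\ge s$, then $B_a^T(s)\le s-pT\le fs$, so this term does not affect (4). If $\theta(T,a)\ge s$, then by (8) the cap $p\,\theta(T,a)$ is inactive at $s$ and may be replaced by $\infty$. Hence $B_a(t)$ is determined by $O^1,\dots,O^{t-1}$.

**Step 2. The barriers are compatible.** We show that $B_0(s)+B_1(s)\le s$ by checking each pair of terms in (4).

- Two reserve terms sum to $2fs\le s$.
- A reserve term and a proposal term sum to at most $fs+ps=s$, by (8).
- Suppose one of two proposal terms comes from a proposal that does not favor the arm concerned. Their sum is at most $gs+s/c=s$.
- Two terms from the same proposal $T$ sum to at most $T\le s$ if $s\ge T$. They sum to at most $2fs$ otherwise.
- In the remaining case, $O^T$ favors $a$ and $O^\theta$ favors $1-a$, with $T<\theta$. Then $B_a^T(s)\le p\theta$ and $B_{1-a}^\theta(s)\le s-p\theta$.

So the first interval in (5) is nonempty. Each $B_a$ is nondecreasing and 1-Lipschitz, which gives
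$$B_1(t)\le N_1(t-1)+1,\qquad t-B_0(t)\ge t-1-N_0(t-1)=N_1(t-1).$$
The two intervals in (5) therefore intersect, proving (a). Since $B_a(1)=f\le1/2$, Algorithm 1 respects the barriers at every stage.

**Step 3. Reduction of (b) to a conflict.** The barriers are nondecreasing, and the right side of (7) vanishes for $u\ge cT$. It suffices to find $w$ and $\theta$ such that, for all real $u\in[0,cT]$,
$$B_a(cT-u)\ge(1-w)\,O_a^T(T-u)+w\,\frac T\theta\,O_a^\theta(\theta-u).\tag{9}$$

Suppose first that $O_a^T(T)\le p\,\theta(T,a)$ for every arm $a$ favored by $O^T$. For $s\in[pT,cT]$, the value $O_a^T(s-pT)$ is at most $s-pT$ and at most $O_a^T(T)$. It is also at most $gs$ if $a$ is not favored. Hence $B_a^T(s)\ge O_a^T(s-pT)$, and (9) holds with $w=0$ and $\theta=T$.

Otherwise, after relabeling the arms, $O^T$ favors arm 1 and $O_1^T(T)>p\theta$ for $\theta=\theta(T,1)$. Rescale time and mass so that $T=1$, and write $O$ for the rescaled $O^T$. Then $1<\theta<1/p$, and
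$$B_0(s)\ge fs,\qquad B_1(s)\ge\max\big\{fs,\ \min(s-p,\ p\theta)\big\}.\tag{10}$$
Let $Q(r)=O^\theta(\theta r)/\theta$, a path on $[0,1]$. With $s=c-u$, the right side of (9) is
$$W_a(s)=(1-w)\,O_a(s-p)+w\,Q_a(\zeta(s)),\qquad \zeta(s)=1-\frac{c-s}{\theta}.$$
We will use the following properties of $\zeta$:

- It has slope less than $1$, and $\zeta(s)\ge s-p$ on $[0,c]$.
- It satisfies $\zeta(p)=1-1/\theta<f$.
- Since $\theta<1/p\le c$, we have $\zeta(0)\le0$. Hence $\zeta(s)/s$ is nondecreasing.

**Step 4. Choice of the mixture.** Because $O^\theta$ favors arm 0, there is $r_0\le1$ with $Q_0(r_0)>q$, where $q=g(r_0+p)$. Put $d=r_0-q$. Then $d>0$, since $r_0\ge Q_0(r_0)$. Direct calculation gives
$$d=\frac{r_0-p^2}{c}\le f,\qquad q=p^2+pd.$$
Since $Q_1(r_0)<d$ and $Q_1$ is nondecreasing and 1-Lipschitz,
$$Q_1(r)\le\max\{d,\ r-q\}\quad\text{for all }r\le1.\tag{11}$$

Put $b=1-p\theta$, so that $0<b<f$. By (3),
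$$O_0(1)<b<f\le p^2<q<Q_0(1).$$
We can therefore choose $w\in(0,1)$ with $W_0(c)=b$. For this choice,
$$W_1(c)=p\theta,\qquad wq\le b.\tag{12}$$

**Step 5. Arm 0.** We claim that
$$\min\{\zeta(s),\ b\}\le fs\quad\text{for all }s\ge0.\tag{13}$$
The point $s_0=c-p\theta^2$ solves $\zeta(s_0)=b$, and $s_0>0$ because $\zeta(0)\le0$. Moreover,
$$fs_0-b=p\,(\theta-1)(p-f\theta)\ge0,$$
since $f\theta\le f/p\le p$. This proves (13) for $s\ge s_0$. For $s<s_0$, it follows from the monotonicity of $\zeta(s)/s$.

Now $W_0(s)\le W_0(c)=b$. Also $W_0(s)\le\zeta(s)_+$, because $s-p\le\zeta(s)$. By (13) and (10), $W_0(s)\le fs\le B_0(s)$.

**Step 6. Arm 1.** By (12), $W_1(s)\le p\theta$. In view of (10), it remains to prove that
$$W_1(s)\le\max\{fs,\ s-p\}.$$
Let $y=Q_1(\zeta(s))$, so that
$$W_1(s)\le(1-w)(s-p)_++wy.\tag{14}$$
If $y\le(s-p)_+$, we are done. Assume $y>(s-p)_+$.

Since $\zeta(p)<f<q$ and $\zeta$ has slope less than $1$, we have $\zeta(s)-q\le(s-p)_+<y$. Then (11) forces $y\le d\le f$. It follows that $s-p<f$, so $s<1$ and $(s-p)_+\le fs$. Also $y\le\zeta(s)$, since $y>0$. There are two cases.

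*Case $d\le b$.* By (13), $y\le fs$. Then (14) gives $W_1(s)\le fs$.

*Case $d>b$.* By (12),
$$w\le\frac{b}{p^2+pb}\le p.$$
The last inequality is equivalent to $b(1-p^2)\le p^3$, which follows from $b<f$ and (3). The right side of (14) increases in $w$, so $W_1(s)\le f(s-p)_++py$. If $s\ge p$, this is at most $f(s-p)+pf=fs$. If $s<p$, it is at most $p\,\zeta(s)\le s\,\zeta(p)\le fs$.

This proves (9), and hence (b).

**Step 7. Proof of (c).** By (7) and the three properties of $F$,
$$F(Z)\le(1-w)\,F(Z^T)+w\,\frac\theta T\,F(Z^\theta).\tag{15}$$
For optimal proposals, the right side is at most $F_T^*$ by Lemma 1. ∎

### A.3 Proof of Theorem 2

**Step 1. The proposals are nearly optimal.** Fix a stratum and a stage $T$ with $F_T^*<\infty$. Then $\rho_a(T-1)>0$ for both arms, so the pilot estimates of $\sigma_a^2$ and $\bar\sigma_a^2$ are consistent. For each $d\le T-1$, either $\rho_a(d)=0$ and its estimate is zero, or the ratio of the estimate to $\rho_a(d)$ tends to one in probability.

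In (6), the second denominator is at most the first, and $\sigma_a^2>0$. An $o_P(1)$ error in $\bar\sigma_a^2$ is therefore an $o_P(1)$ relative error in $F$. It follows that the estimated criterion equals $(1+o_P(1))F$, uniformly over profiles at stage $T$. Hence $F(Z^T)=F_T^*+o_P(1)$.

The same holds for the finitely many integers $\theta\in[T,T/p]$. Inequality (15) holds for arbitrary proposals. Applying it in each stratum, together with Lemma 1, gives $V_t(\hat e)\le V_T^*+o_P(1)$ for $t\ge(1+p)T$.

**Step 2. Asymptotic normality.** Condition on the complete records of the pilot subjects. The allocation $\hat e$ is then fixed, and the remaining subjects are independent. Write
$$J_a(x)=\sum_{s\le t}\hat e_{s,a}(x)\,\rho_a(t-s\mid x).$$
For any constant $C$, on the event $V_t(\hat e)\le C$ the quantities $N_a(t\mid x)\ge J_a(x)$ are bounded away from zero.

Split $\hat\tau_t-\tau$ into the errors due to $\hat{\mathbb P}(x)$, to $\hat{\mathbb P}(s\mid a,x)$ and to $\bar Y(a,x,s)$. Each is a centered sum divided by a count. By Chebyshev's inequality, each count divided by its expectation tends to one. Therefore $\sqrt n(\hat\tau_t-\tau)=n^{-1/2}\sum_i\psi_i+o_P(1)$, where the sum runs over non-pilot subjects enrolled by stage $t$ and
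$$\psi_i=\frac{\tau(1,X_i)-\tau(0,X_i)-\tau}{t}+(2A_i-1)\left[\frac{\tau(A_i,X_i,S_i)-\tau(A_i,X_i)}{N_{A_i}(t\mid X_i)}+\frac{\Delta_i\{Y_i-\tau(A_i,X_i,S_i)\}}{J_{A_i}(X_i)}\right].$$
Here $\Delta_i$ indicates that $Y_i$ has arrived by stage $t$.

The three components of $\psi_i$ are centered and uncorrelated. Hence $n^{-1}\sum_i\operatorname{Var}(\psi_i)=V_t(\hat e)+o(1)$. Their fourth moments are bounded, so Lyapunov's theorem applies uniformly over allocations with $V_t(\hat e)\le C$. The law of large numbers gives $\hat V_t/V_t(\hat e)\to1$ in probability. Removing the conditioning proves asymptotic normality and shows that
$$\mathbb P\big(\sqrt n|\hat\tau_t-\tau|\le r\big)=\mathbb E\Big[2\Phi\big(r/\sqrt{V_t(\hat e)}\big)-1\Big]+o(1).$$

Shifting the outcomes changes neither the proposals nor, when all cells are nonempty, the error $\hat\tau_t-\tau$. So (2) holds whenever $V_t(\hat e)\le v+o_P(1)$. This proves (a).

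**Step 3. The limiting allocation.** Fix a stratum. Any path with share $\pi=N_1(t)/t$ has a profile satisfying
$$tF(Z)\ge\Gamma(\pi):=\frac{\omega_1^2}{\pi}+\frac{\omega_0^2}{1-\pi}.$$
In the other direction, the second denominator in (6) is at least $\rho_a(\lfloor\sqrt t\rfloor)\{N_a(t)-\sqrt t\}$. Hence $tF(Z)-\Gamma(\pi)\to0$, uniformly for $\pi$ in compact subsets of $(0,1)$. The function $\Gamma$ has the unique minimizer $\pi^*$, so $TF_T^*\to\Gamma(\pi^*)$.

Consider proposals satisfying $F(Z^T)\le(1+1/T)F_T^*$ for all $T\le t$. For each fixed $t$, this holds with probability tending to one by Step 1. The $o(\cdot)$ terms below are deterministic and uniform over such proposals.

Write $\pi_1^*=\pi^*$ and $\pi_0^*=1-\pi^*$. The bounds above give $O_a^T(T)=\pi_a^*T+o(T)$. By (4),
$$ft\le B_a(t)\le\max(f,\pi_a^*)\,t+o(t).$$
Let $y_t$ be the projection of the target in line 4 onto $[B_1(t),t-B_0(t)]$, with $y_1=1/2$. Then $y_t=\bar\pi t+o(t)$, where $\bar\pi$ is the projection of $\pi^*$ onto $[f,p]$.

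Line 4 projects $y_t$ onto $[N_1(t-1),N_1(t-1)+1]$. By induction,
$$N_1(t)\le\max_{s\le t}y_s,\qquad N_0(t)\le\max_{s\le t}(s-y_s).$$
Since $N_0(t)+N_1(t)=t$, we obtain $N_1(t)=\bar\pi t+o(t)$. Thus $tF(Z)\to\Gamma(\bar\pi)$.

**Step 4. The long-run ratio.** We have $\bar\pi\ge p\pi^*$ and $1-\bar\pi\ge p(1-\pi^*)$, so $\Gamma(\bar\pi)\le\Gamma(\pi^*)/p$. Sum over strata. For any $\gamma>1/p$ and all large $T$, it follows that $V_{\lceil\gamma T\rceil}(\hat e)\le V_T^*$ with probability tending to one. If $\bar\pi=\pi^*$ in every stratum, the same holds for any $\gamma>1$. Step 2 now gives (b). ∎

### A.4 Proof of Theorem 3 and Corollary 1

**Step 1. A family of laws.** Fix $\varepsilon\in(0,1)$ and put $\xi=1+\sqrt\varepsilon$. For $\ell\in\{1,2,\dots,\infty\}$, define $P^\ell$ as follows. There are no covariates or surrogates, $Y(1)\sim\mathcal N(0,1)$ and $Y(0)\sim\mathcal N(0,1/\varepsilon)$. Arm 0 has no delay. In arm 1, the delay is $0$ with probability $\varepsilon^2$ and is $\ell$ otherwise.

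Assigning arm 1 with constant probability $1/\xi$ shows that, under every $P^\ell$,
$$V_T^*\le\frac{\xi^2}{\varepsilon^2T}.\tag{16}$$
For finite $\ell$, put $k=\lceil\sqrt\varepsilon\,\ell\rceil$ and $T_2=\ell+k$. Assigning arm 1 for $k$ stages and then arm 0 for $\ell$ stages shows that, under $P^\ell$,
$$V_{T_2}^*\le\frac1k+\frac1{\varepsilon\ell}\le\frac{\xi}{\varepsilon\ell}.\tag{17}$$

**Step 2. The two horizons compete.** We claim that if $t_P(T_1)\le\ell$ for $P=P^\ell$ or for $P=P^\infty$, then
$$\max\{\ell,\ t_{P^\ell}(T_2)\}\ge(\ell+T_1)/\xi^2.\tag{18}$$

Let $nx_n$ be the $\bar{\mathbb E}$-expected number of subjects assigned to arm 1 in the first $\ell$ stages. It is the same under $P^\ell$ and $P^\infty$, because the data through stage $\ell$ have the same distribution under both. For $t\le\ell$, we have $\bar{\mathbb E}M_1(t)\le\varepsilon^2nx_n$. Lemma 2 for arm 1 and (16) give
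$$\frac{T_1}{\xi^2}\le\frac1{\varepsilon^2H}+\liminf_n x_n.$$

Let $t'$ be the left side of (18), which we may assume finite. Under $P^\ell$, we have $\bar{\mathbb E}M_0(t)\le n(t'-x_n)$ for $t\le t'$. Lemma 2 for arm 0 and (17) give
$$\frac\ell\xi\le\frac1{\varepsilon H}+t'-\liminf_n x_n.$$
Adding the two inequalities and letting $H\to\infty$ proves (18).

**Step 3. Proof of (a).** Take $P=P^\ell$ and $T_1=\lfloor\ell/\varphi\rfloor$. If $t_P(T_1)>\ell$, then $t_P(T_1)>\varphi T_1$. Otherwise (18) applies. Since $1+1/\varphi=\varphi$, for small $\varepsilon$ and large $\ell$ it gives
$$\frac{t_P(T_2)}{T_2}\ge\frac{\varphi\ell-1}{\xi^2(\xi\ell+1)}.$$
The right side exceeds $\varphi-\eta$ once $\varepsilon$ is small and $\ell$ is large. These choices do not depend on the procedure.

**Step 4. Proof of (b).** Under $P^\infty$, Lemma 2 and (16) give $t_P(T)\ge T/\xi^2$. Letting $\varepsilon\to0$ shows that $R_\infty\ge1$.

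If $R_\infty=\infty$, then $R=\infty$. Otherwise take $\gamma>R_\infty$, choose $\varepsilon$ with $\xi^2<1+1/\gamma$, and put $T_1=\lfloor\ell/\gamma\rfloor$. For large $\ell$, we have $t_{P^\infty}(T_1)\le\gamma T_1\le\ell$. Applying (18) and letting $\ell\to\infty$ yields $R\ge(1+1/\gamma)/\xi^3$. Now let $\varepsilon\to0$ and $\gamma\downarrow R_\infty$.

**Step 5. Proof of (c).** Under complete randomization, the profile at stage $2T$ is $(2T-u)_+/2\ge(T-u)_+$ in each arm. It dominates every profile at stage $T$, so the estimator of Section 4 has $R\le2$. Conversely, under $P^\infty$ we have $\bar{\mathbb E}M_1(t)=\varepsilon^2nt/2$. Lemma 2 and (16) then give $t_P(T)\ge2T/\xi^2$ for any estimator. ∎

For Corollary 1, Theorem 3(b) gives $R\ge\max\{R_\infty,\,1+1/R_\infty\}\ge\varphi$. It also gives $R\ge1+1/\gamma$ when $R_\infty\le\gamma$. Theorem 2 with $p=1/\gamma$ supplies the matching procedures. ∎

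### A.5 Proof of Theorem 4

Both designs below depend on the data only through the pilot. The arguments in Steps 1 and 2 of Section A.3 therefore apply, and it suffices to bound $V_t(\hat e)$.

**Step 1. Upper bound in (a).** Allocate equally until the first stage $T$ at which the pilot estimate of $V_T^*$ is at most $v+1/\log n$. An undefined estimate counts as infinite. When $V_T^*$ is finite, its estimate has error $O_P(n^{-1/4})$. With probability tending to one, this $T$ is therefore the first stage with $V_T^*\le v$.

From then on, follow the part of $O^T$ on $[T/K,T]$ in each stratum. Put $m=(1-1/K)T$. For $s\le T$,
$$N_a(s)=s/K\ge(s-m)_+\ge O_a^T(s-m).$$
For $T\le s\le T+m$,
$$N_a(s)=T/K+O_a^T(s-m)-O_a^T(T/K)\ge O_a^T(s-m).$$
The profile at stage $\lceil T+m\rceil$ thus dominates $Z^T$, and the variance is at most $v+o_P(1)$.

**Step 2. Lower bound in (a).** Rescale the outcomes so that all contrast coefficients equal $1$, and let every $Y(a)$ be standard normal. Under the law $P_j$, each outcome is immediate with probability $\varepsilon$. Otherwise it has delay $\ell$ if $a\ne j$ and never arrives if $a=j$.

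Give each arm $a\ne j$ a block of $\lceil\sqrt\varepsilon\,\ell\rceil$ stages, and then give arm $j$ a block of $\ell$ stages. With $T=\ell+(K-1)\lceil\sqrt\varepsilon\,\ell\rceil$, this shows that under every $P_j$,
$$V_T^*\le v:=\frac{1+(K-1)\sqrt\varepsilon}{\varepsilon\ell}.$$

The $K$ laws generate identically distributed data through stage $\ell$. Let $nx_{n,j}$ be the common $\bar{\mathbb E}$-expected size of arm $j$ at that stage, so that $\sum_jx_{n,j}=\ell$. If $v$ is attained at stage $t_j$ under $P_j$, Lemma 2 gives
$$\frac1{\varepsilon v}\le\frac1{\varepsilon H}+\liminf_n x_{n,j}+(t_j-\ell)_+.$$
Average over $j$ and let $H\to\infty$. This gives
$$\max_j\,(t_j-\ell)_+\ge\frac{\ell}{1+(K-1)\sqrt\varepsilon}-\frac\ell K.$$
For any $\eta>0$, taking $\varepsilon$ small and $\ell$ large yields $\max_jt_j\ge(2-1/K-\eta)T$.

**Step 3. Proof of (b).** For each $\theta\ge1$, replay the proposal $O^\theta$ during stages $\theta+1,\dots,2\theta$ on a fraction $\alpha_\theta=\log_2(1+1/\theta)$ of each cohort. The total fraction used in stage $t$ is
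$$\sum_{\theta=\lceil t/2\rceil}^{t-1}\alpha_\theta=\log_2\frac{t}{\lceil t/2\rceil}\le1.$$
Allocate the rest of each cohort equally.

Fix $T$ and put $M=\lceil(1+\ln2)T\rceil$. The profile $Z$ at stage $2M$ satisfies
$$Z\ge\sum_{\theta=T}^M\alpha_\theta Z^\theta=\Lambda\sum_{\theta=T}^Mw_\theta\,\frac T\theta\,Z^\theta,\qquad\text{where }\ \Lambda=\sum_{\theta=T}^M\frac{\theta\alpha_\theta}{T},\quad w_\theta=\frac{\theta\alpha_\theta}{T\Lambda}.$$
The weights $w_\theta$ sum to one. For $\theta\ge T$ we have $\theta\ln(1+1/\theta)\ge T/(T+1)$. Also $M-T+1\ge(T+1)\ln2$. Together these give $\Lambda\ge1$.

By monotonicity, homogeneity, convexity and Lemma 1,
$$F(Z)\le\sum_{\theta=T}^Mw_\theta\,\frac\theta T\,F(Z^\theta)\le F_T^*+o_P(1).$$
Summing over strata gives $V_{2M}(\hat e)\le V_T^*+o_P(1)$. ∎
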